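# Will It Flop? Undecidability of Adoptive Spread under Bounded Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a product that spreads among $N$ communities like an SIS epidemic, at rates set by opinions that follow the bounded confidence rule. Under symmetric coupling, the "flop" equilibrium is known to be asymptotically stable on $[0,1)^{2N}$ when each community's drop rate exceeds its maximal adoption rate. We ask how far this condition can be relaxed. Fix any rational $\epsilon\in(0,1)$ and any rational confidence bound in $(0,1)$. We show that once maximal adoption rates may be as large as $1+\epsilon$ times the drop rates, this stability property is undecidable, and in fact $\Pi^0_2$-complete. This holds even when the opinion graph is an undirected tree and the flop is locally exponentially stable. The number of communities is part of the input, the adoption graph is directed, and the product quality factors lie in $[1-\epsilon,1]$. Consequently, neither stability nor its failure can be characterized by finite, checkable certificates. We also construct a single network whose basin of attraction is undecidable.

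## I. Introduction

Whether a contagion dies out is often settled by one number. In the networked susceptible-infected-susceptible (SIS) model, the healthy state is globally stable exactly when a spectral threshold is not exceeded [2]. Products differ from viruses because adoption depends on opinion, and opinion responds to adoption. It is natural to look for the corresponding criterion when the two evolve together.

Ruf, Paarporn, and Paré [1] couple SIS adoption to consensus dynamics and to the bounded confidence rule [3], under which neighbors with distant opinions ignore each other. For the latter, their Theorem 4 shows that the product flops if each drop rate exceeds the corresponding maximal adoption rate and the coupling is symmetric. Their proof treats the links as switching arbitrarily. They suggest that using the actual switching rule could give stronger results. This paper proves a limit on that program.

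Recent work on related models gives further stability and bistability conditions [5], [6]. Song et al. [7] prove convergence results for an opinion-action model with bounded confidence, assuming that the structure of its interaction graph eventually stops changing. Opinions that evolve alone with symmetric weights always converge [4]. Persistent oscillations have been obtained with heterogeneous or adaptive bounds [8], [9].

The closest lower bound for opinion dynamics is Chazelle's proof that influence systems can simulate Turing machines [10]. It uses directed influence and programmable rules for choosing neighbors, and the bidirectional systems in that framework converge. Stability is also undecidable for piecewise affine maps [11], polynomial vector fields [12], [13], and the fluid equations of signed Hawkes processes, for which global attractivity is $\Sigma^0_1$-complete [14]. Those reductions have interactions of both signs at their disposal. In the model of [1], the form of the equations is fixed, all weights are nonnegative, and the system is cooperative for every fixed set of active links.

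The contributions are as follows.

- We keep every hypothesis of [1, Theorem 4], except that its rate inequality is relaxed by a factor $1+\epsilon$. Stability of the flop on $[0,1)^{2N}$, under the actual switching rule, is then $\Pi^0_2$-complete. To our knowledge, no undecidability result was previously known for a coupled adoption-opinion model.
- We construct one such network for which convergence from a given rational state is undecidable.
- We observe that at $\epsilon=0$ stability holds without the symmetry assumptions, a case left open in [1]. This part is elementary, and it locates the boundary exactly.

Computing with variables of piecewise constant speed, and storing counters as exponents, are ideas from hybrid systems [15], [16]. Our task is to realize them in this model and then to control every initial state, including those in which the simulated machine is malformed.

### A. Notation

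The vectors of zeros and ones in $\mathbb R^N$ are $0_N$ and $1_N$, and $\|\cdot\|$ is the maximum norm. A property is in $\Pi^0_2$ if it has the form $\forall m\,\exists n\,\mathsf S(m,n)$ with $\mathsf S$ decidable. Completeness refers to computable many-one reductions. A $\Pi^0_2$-complete problem is undecidable even with an oracle for the halting problem.

## II. Model

Community $i$ has adoption level $x_i\in[0,1]$ and opinion $o_i\in[0,1]$. The state $z=(x,o)$ follows the dynamics of [1]:

$$
\begin{aligned}
\dot x_i&=-\delta_ix_i(1-o_i)+(1-x_i)o_i\Big(\beta_{ii}+\sum_{j\ne i}\beta_{ij}x_j\Big),\\
\dot o_i&=\sum_{j\ne i} w^o_{ij}\chi_{ij}(o_j-o_i)+w_i(\gamma_ix_i-o_i).
\end{aligned}\tag{1}
$$

Here $\delta_i$ is the drop rate, the $\beta_{ij}$ are adoption rates, the $w^o_{ij}$ are the weights of the opinion graph, and $\gamma_i$ is the quality factor. The responsiveness $w_i$ is written $w_i^x$ in [1]. Given a confidence bound $\xi$, a link is *active* ($\chi_{ij}=1$) if $|o_i-o_j|<\xi$ and *inactive* ($\chi_{ij}=0$) if $|o_i-o_j|>\xi$. Put

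$$\Omega_i(\tau)=\beta_{ii}+\tau\sum_{j\ne i}\beta_{ij},$$

so that $\Omega_i(1)$ is the maximal adoption rate.

**Assumption 1.** For all $i\ne j$, we have $\delta_i,\beta_{ii},w_i>0$, $\beta_{ij},w^o_{ij}\ge0$, and $0<\gamma_i\le1$.

A *solution* is an absolutely continuous $z:[0,\infty)\to[0,1]^{2N}$ satisfying (1) almost everywhere, where $\chi_{ij}(t)$ is measurable and may take any value in $[0,1]$ when $|o_i-o_j|=\xi$. This includes Carathéodory solutions and Filippov solutions, and the latter exist from every state [21]. Our lower bounds are proved for all solutions at once, so they do not exploit nonuniqueness.

The set $[0,1)^{2N}$ is invariant, because $\frac{d}{dt}(1-z_i)$ is at least a negative constant times $1-z_i$.

**Definition 1.** The flop $0_{2N}$ is *globally stable* if it is Lyapunov stable and every solution starting in $[0,1)^{2N}$ converges to it.

This is the domain used in [1, Theorem 4].

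## III. Analysis

The results are stated here and proved in the Appendix. The first uses a maximum-type Lyapunov function, a standard tool for consensus problems [20].

**Theorem 1.** *Under Assumption 1, suppose $\beta_{ii}<\delta_i$ for all $i$. Then the flop is locally exponentially stable. If also $\Omega_i(1)\le\delta_i$ for all $i$, it is globally stable. Both statements hold for any directed opinion graph and arbitrary measurable $\chi_{ij}(t)\in[0,1]$.*

We now step just outside this range. For rational $\epsilon,\xi\in(0,1)$, let $\mathcal C(\epsilon,\xi)$ be the set of systems (1), of any size, such that:

- the parameters are rational and satisfy Assumption 1, and the confidence bound is $\xi$;
- the opinion graph is a tree with $w^o_{ij}=w^o_{ji}$, and $w_i=\Omega_i(1)$ for all $i$;
- for all $i$,
$$\delta_i=1,\qquad 1-\epsilon\le\beta_{ii}<1,\qquad \Omega_i(1)\le1+\epsilon,\qquad 1-\epsilon\le\gamma_i\le1 .$$

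The second item contains the connectivity and symmetry hypotheses of [1, Theorem 4].

**Theorem 2.** *For all rational $\epsilon,\xi\in(0,1)$, deciding whether the flop of a given system in $\mathcal C(\epsilon,\xi)$ is globally stable is $\Pi^0_2$-complete. The problem remains in $\Pi^0_2$ for all rational systems satisfying Assumption 1 and $\beta_{ii}<\delta_i$ for every $i$.*

**Theorem 3.** *For all rational $\epsilon,\xi\in(0,1)$, there are a system in $\mathcal C(\epsilon,\xi)$ and a computable sequence of rational states $z^{(n)}\in[0,1)^{2N}$ with the following property. If the $n$th Turing machine halts on empty input, every solution from $z^{(n)}$ converges to the flop. Otherwise none does.*

Call a sufficient condition *checkable* if it asks for a finite certificate that passes an algorithmic test. Examples are spectral inequalities, linear matrix inequalities, and rational sum-of-squares certificates of unrestricted degree. The systems meeting such a condition form a recursively enumerable set. Neither a $\Pi^0_2$-complete set nor its complement is recursively enumerable, even after a finite change, which gives the following.

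**Corollary 1.** *Every checkable sufficient condition for global stability of the flop misses infinitely many globally stable systems in $\mathcal C(\epsilon,\xi)$. The analogous statement holds for conditions certifying that global stability fails.*

| Condition at every node | Local stability | Global stability |
|---|---|---|
| $\Omega_i(1)\le\delta_i$ | always | always |
| $\Omega_i(1)\le(1+\epsilon)\delta_i$ | always | $\Pi^0_2$-complete |

*Table I. Stability of the flop when $\beta_{ii}<\delta_i$ and $0<\xi<1$.*

**Remark 1.** For $\xi\ge1$ no link is ever cut in $[0,1)^{2N}$. Theorem 2 therefore covers every rational confidence bound that has an effect.

## IV. A Network That Counts

A *counter machine* $\mathcal M$ has counters $n_1,\dots,n_k\ge0$ and finitely many instructions of three kinds:

- *Increment:* add one to $n_j$ and go to a given instruction.
- *Test:* if $n_j>0$, subtract one and go to a given instruction. Otherwise go to another.
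- *Halt.*

A configuration is an instruction together with counter values. The machine is *mortal* if it halts from every configuration. We assume that some instruction is not a halt.

**Proposition 1.** *From $\mathcal M$ and rational $\epsilon,\xi\in(0,1)$ one can compute a system in $\mathcal C(\epsilon,\xi)$ such that:*

*(i) If $\mathcal M$ is mortal, the flop is globally stable.*

*(ii) From each configuration one can compute a rational state in $[0,1)^{2N}$. Every solution from that state converges to the flop if $\mathcal M$ halts from the configuration, and none does otherwise.*

The construction uses three mechanisms. Near full adoption, the logarithm of the fraction of non-adopters moves at an adjustable speed, so a community can act as a clock. Raising the higher of two linked opinions can cut their link and make the lower one fall, which supplies negation. Finally, a watchdog community is replenished only while the computation progresses, and its decline ends all adoption.

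### A. The Clock Program

Set

$$\eta=\tfrac1{100},\quad B=4k+6,\quad E=60B+2,\quad \Delta=4^B(E+60),\quad S=100\Delta .$$

The program is a directed graph of *modes*, in which each arrow $p\to q$ carries a *guard* $G_{pq}$. It acts on real variables called *clocks*. These are the *registers* $R_0,\dots,R_k,T,U,V$ and one *flag* $f_q$ for each mode $q$.

A *working mode* $[\mathcal D\to\mathcal F]$ drains the registers in $\mathcal D$ and fills those in $\mathcal F$. It has one outgoing arrow, with guard $\bigvee_{X\in\mathcal D}(X<0)$. Its *ideal effect* is to subtract

$$m=\max\{0,\min_{X\in\mathcal D}X\}$$

from each drained register and add $\lambda m$ to each filled register. The constant $\lambda\in[1.9,2.1]$ will be determined by the network. A *waiting mode* drains and fills nothing, and its ideal effect is the identity.

To *boost* $R_i$ is to perform $[R_i\to T]$ and then $[T\to R_i]$. Ideally this multiplies $R_i$ by $\Lambda=\lambda^2$. Counter $n_i$ will be read from $\log_\Lambda(R_i/R_0)$.

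A halt is a single waiting mode with no outgoing arrow, which also serves as its entry mode. Every other instruction, acting on $n_j$, has its own block of modes:

1. The *entry mode* is a waiting mode with guard $\bigwedge_i(R_i>S)\wedge\bigwedge_{X\in\{T,U,V\}}(-E<X<E)$.
2. Boost each of $R_0,\dots,R_k$. In this step the mode that refills $R_j$ also fills $U$, and the one that refills $R_0$ also fills $V$.
3. Perform $[U,V\to\emptyset]$.
4. The *branch mode* is a waiting mode with two arrows. The *positive arrow* has guard $(U>8\Delta)\wedge(V<4\Delta)$ and leads to $[U\to\emptyset]$. The *zero arrow* is the same with $U$ and $V$ exchanged.
5. On each branch, boost the $R_i$ with $i\in I$ and go to the entry mode of the appropriate next instruction. For an increment, $I=\{j\}$ on both branches. For a test, $I=\{0,\dots,k\}\setminus\{j\}$ on the positive branch and $I=\emptyset$ on the zero branch.

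A path through a block has at most $B$ modes, and the graph has no cycle of length one or two. The clocks are controlled by the following formulas, in which empty conjunctions and disjunctions are dropped:

$$
\begin{aligned}
\mathrm{Go}_{pq}&=G_{pq}\wedge(f_p>3)\wedge\textstyle\bigwedge_{p'\ne p,q}(f_{p'}<1),\\
\mathrm{On}_q&=\big[(f_q>2)\wedge\textstyle\bigwedge_{q\to p}(f_p<3)\big]\vee\bigvee_{p\to q}\mathrm{Go}_{pq},\\
\mathrm{Up}_q&=(f_q<0)\vee\big[\mathrm{On}_q\wedge(f_q<4)\big],\\
\mathrm{Fill}_X&=\textstyle\bigvee_{q\text{ fills }X}(f_q>3),\qquad \mathrm{Drain}_X=\bigvee_{q\text{ drains }X}(f_q>3),\\
\mathrm{Live}&=\textstyle\bigwedge_X(X>-2\Delta)\wedge\bigvee_{q\text{ working}}\big[(\tfrac72<f_q<\tfrac92)\wedge\bigwedge_{p\ne q}(-\tfrac12<f_p<\tfrac12)\big].
\end{aligned}
$$

Here $X$ ranges over the registers. The network compares clocks with constants only approximately. We call an inequality *true* if it holds with margin at least $\eta$, *false* if it fails by at least $\eta$, and undetermined otherwise. Formulas follow Kleene's three-valued rules. A conjunction is true if all its terms are true and false if some term is false. Disjunction is dual, and negation exchanges true and false.

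**Definition 2.** Fix $\nu\in[0.9,1.1]$. The clocks *obey the program* during a period if the following hold for each clock, on every subinterval where its value is at least $-3\Delta$.

- (O1) It is continuously differentiable, with speed at most $3$.
- (O2) A flag has $\dot f_q\ge\frac12$ when $\mathrm{Up}_q$ is true and $\dot f_q\le-\frac12$ when it is false.
- (O3) If $(\mathrm{Fill}_X,\mathrm{Drain}_X)$ is constantly (true, false), (false, true), or (false, false) on $[t_1,t_2]$, then $X(t_2)-X(t_1)$ is within $1$ of $\lambda\nu(t_2-t_1)$, $-\nu(t_2-t_1)$, or $0$, respectively.

The essential point in (O3) is that the error does not grow with $t_2-t_1$.

### B. The Network

Each node is given a *drive* $c_i(x)$ and a *loss* $g_i\ge0$. The drive is an affine function of the $x_j$, $j\neq i$, with nonnegative slopes and $c_i(0_N)<0$. Opinion edges are given symmetric weights $\omega_{ij}$. For a large integer $M$, define

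$$\delta_i=M,\quad \beta_{ii}+\sum_{j\ne i}\beta_{ij}x_j=M+2c_i(x),\quad w_i=M+2c_i(1_N),\quad \gamma_i=1-\frac{2g_i}{w_i},\quad w^o_{ij}=2\omega_{ij}.\tag{2}$$

Then (1) becomes

$$
\begin{aligned}
\dot x_i&=M(o_i-x_i)+2c_i(x)(1-x_i)o_i,\\
\dot o_i&=w_i(x_i-o_i)-2g_ix_i+2\textstyle\sum_j\omega_{ij}\chi_{ij}(o_j-o_i).
\end{aligned}\tag{3}
$$

Put $d=(1-\xi)/10$, $\zeta=\min\{\xi,d\}/100$, and $\kappa=\zeta^2$. Choose an integer $L$ with $e^{3\Delta-L}\le\zeta$. The *level* $y_i$ and *reading* $\ell_i$ of a node are defined by

$$\alpha_i=\frac{w_i}{w_i+M},\qquad y_i=\alpha_ix_i+(1-\alpha_i)o_i,\qquad \ell_i=-\ln(1-y_i)-L .$$

Each clock is the reading of its own node. A reading of at least $-3\Delta$ implies $1-y_i\le\zeta$.

**Gates.** A gate is a pair of nodes $a,b$ joined by an opinion edge. Their levels will stay near the *anchors* $a_0=\xi+5d=1-5d$ and $b_0=5d$, which are exactly $\xi$ apart. A gate has an input $u$ and the output $\sigma=(x_b-b_0)/h$, with $h$ specified below. There are two kinds of input.

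- A *comparator* for $\ell_i<\theta$ has $u=\kappa(x_i-\bar x)$, where $\bar x$ is rational and $-\ln(1-\bar x)-L$ is within $\eta/4$ of $\theta$.
- A *NOR gate* fed by outputs $\sigma',\sigma''$ has $u=\kappa(\sigma'+\sigma''-\frac12)/2$.

Using De Morgan's laws and double negation, which preserve three-valued truth, write each formula as an acyclic circuit of these gates ending in a NOR gate. Denote its output by $\sigma[\cdot]$. Choose a positive rational $\mu\le\kappa/5$ such that, for every comparator, $|\ell_i-\theta|\ge\eta/2$ implies $\kappa|y_i-\bar x|\ge2\mu$. Set $h=\xi d^2\mu/4$.

**Drives.** Let $s$ and $K$ be large integers, and write $\pi=K(1-x_P)$. The nodes are listed in Table II.

| Node | Drive |
|---|---|
| gate node $a$ | $s(1+u)-\pi$ |
| gate node $b$ | $s-\pi$ |
| flag $f_q$ | $-1+2\sigma[\mathrm{Up}_q]-\pi$ |
| register $X$ | $-1+\sigma[\neg\mathrm{Drain}_X]+2\sigma[\mathrm{Fill}_X]-\pi$ |
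| one witness $v$ for each gate node $i$ | $x_i-(\text{anchor of }i)+2d-\pi$ |
| watchdog $W$ | $-1+2\sigma[\mathrm{Live}]-\pi-K\sum_v(1-x_v)$ |
| power node $P$ | $x_W-\xi/4$ |
| hub $H$ | $-1$ |

*Table II. Nodes and drives.*

The numbers $c_i(1_N)$ do not depend on $K$. Take $Kd\ge1+\max_ic_i(1_N)$. Then $c_i(0_N)<0$ for all $i$, and

$$x_P\le1-d\ \Rightarrow\ c_i\le-1\ \text{ for all } i\ne P,\qquad\quad x_v\le1-d\ \Rightarrow\ c_W\le-1.\tag{4}$$

**Edges and losses.** Join $H$ to every other node except the gate nodes $b$. Together with the gate edges, this gives a tree. Hub edges have weight $1$, except that $\omega_{HW}=(1+c_W(1_N))/\zeta$. Set $g_H=2(1+\sum_j\omega_{Hj})/\zeta$. The clock nodes, the witnesses, $W$, and $P$ have zero loss and are called *plain*.

It remains to tune the gates. Put

$$u^*=-\frac\kappa4,\qquad c_a^*=s(1+u^*),\qquad c_b^*=s,\qquad a_1=\frac{a_0+u^*}{1+u^*},\qquad b_1=b_0+h.$$

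For a constant drive $c$, the first equation of (3) vanishes at $o=\bar o(x,c)=Mx/(M+2c(1-x))$. With $\Gamma_i(x,c)=w_i(x-\bar o(x,c))/2$, define the rational numbers

$$g_b=\frac{\Gamma_b(b_0,s)}{b_0},\quad J=g_bb_1-\Gamma_b(b_1,s),\quad g_a=\frac{\Gamma_a(a_1,c_a^*)-J}{a_1},\quad \omega_{ab}=\frac{J}{\bar o(a_1,c_a^*)-\bar o(b_1,s)}.\tag{5}$$

When $\pi=0$ and the hub is out of range, substitution in (3) gives two exact equilibria. If the link is inactive, $b$ rests at $x_b=b_0$, so $\sigma=0$. If it is active and $u=u^*$, the pair rests at $(x_a,x_b)=(a_1,b_1)$, so $\sigma=1$.

The constants are chosen in the order $L,\mu,h,s,K,\omega_{HW},g_H,M$. Constants implicit in $O(1/M)$ may depend on everything chosen before $M$, but not on the solution or on time. Since $\Gamma_i(x,c)=cx(1-x)+O(1/M)$, up to errors $O(1/M)$ we have

$$g_b=s(1-b_0),\qquad g_a=s(1-a_0)-\frac{sb_1h}{a_1},\qquad \omega_{ab}=\frac{sb_1h}{a_1-b_1}.\tag{6}$$

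These values are positive and bounded as $M\to\infty$. For large $M$, dividing all rates in (2) by $M$ therefore gives a system in $\mathcal C(\epsilon,\xi)$. This only rescales time, so we work with (3). Every requirement on $s$ and $M$ in the Appendix comes from an explicit estimate, so both can be computed.

## V. Conclusion

For adoption coupled to bounded confidence, with $\beta_{ii}<\delta_i$, the inequalities $\Omega_i(1)\le\delta_i$ guarantee a flop. After any fixed relative relaxation of them, global stability is as hard to decide as whether a program halts on all inputs. Better sufficient conditions are possible, but no checkable one is also necessary.

The construction uses exactly tuned parameters, a directed adoption graph, and $\gamma_i<1$ at the gate nodes and the hub. It makes no claim about typical networks, the pure consensus model, or the all-adopt equilibrium of a product with $\gamma_i=1$ everywhere.

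## VI. Appendix

We use the following published results.

**Lemma 1.** *(a) Mortality of counter machines is $\Pi^0_2$-complete* ([17]; see also [18]).

*(b) There are a counter machine and a computable sequence of its configurations such that it halts from the $n$th one exactly when the $n$th Turing machine halts on empty input* [19].

*(c) The first-order theory of the ordered field of real numbers is decidable* [22].

### A. Decay

**Lemma 2.** *Let $z(t_0)\in[0,\tau)^{2N}$ with $\tau<1$, and let $\varsigma>0$. Suppose that $\beta_{ii}+\sum_{j\ne i}\beta_{ij}x_j(t)\le\delta_i-\varsigma$ for all $i$ whenever $t\ge t_0$ and $\|z(t)\|\le\tau$. Then $\|z\|$ is nonincreasing after $t_0$ and tends to zero exponentially.*

*Proof.* While $\|z\|\le\tau$,

$$\dot x_i\le\delta_i(o_i-x_i)-\varsigma(1-\tau)o_i\le\delta_i(\varphi^2o_i-x_i)$$

for a constant $\varphi\in(0,1)$. A largest coordinate of $z$ thus has nonpositive derivative, so $\|z\|$ is nonincreasing and stays below $\tau$.

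Let $\Phi=\max_i\max\{x_i/\varphi,o_i\}$. Almost everywhere, $\dot\Phi\le-\delta_i(1-\varphi)\Phi$ if $x_i/\varphi$ attains the maximum, and $\dot\Phi\le-w_i(1-\varphi)\Phi$ if $o_i$ does. ∎

*Proof of Theorem 1.* Lemma 2 applies to every $\tau<1$ with $\Omega_i(\tau)<\delta_i$ for all $i$. The first hypothesis gives this for small $\tau$. The two hypotheses together give it for every $\tau<1$. ∎

### B. Correctness of the Program

The clocks are *in mode $q$* if $3+\eta\le f_q\le5$ and $-1\le f_p\le1+\eta$ for all $p\ne q$.

**Lemma 3.** *Suppose the clocks obey the program from time $t$ on. Suppose that at time $t$ they are in mode $q$ and all registers are at least $-3\Delta+60$. Then either they* stall*, meaning that $q$ is a waiting mode and $\mathrm{Live}$ is false from $t$ on, or they follow an arrow $q\to q'$ and arrive in mode $q'$ at a time $t''\ge t+\frac13$. Moreover:*

*(a) On arrival the registers are within $60$ of the ideal effect of $q$ on their values at $t$. Each satisfies $X\ge\min\{X(t),0\}-60$ on $[t,t'']$.*

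*(b) Let $q$ be a waiting mode. If an arrow is followed, each inequality in its guard holds at $t$ up to an error of $2$. If each inequality in a guard holds at $t$ with margin $2$, that arrow is followed and $t''\le t+17$.*

*(c) Let $q$ be a working mode, with all registers at least $-\Delta$ at $t$. Then $t''-t\ge(m-2)/\nu$, and $\mathrm{Live}$ is true on $[t,t'']$ except for at most $26$ time units.*

*Proof.* We argue up to the first time a clock reaches $-3\Delta$. The bounds obtained show that there is no such time. A flag rises when it is at most $-\eta$ and falls when it is at least $4+\eta$, so all flags stay in $[-1,5]$. Let $t'\in[t+\frac13,\infty]$ be the first time a flag other than $f_q$ reaches $2+\eta$.

*Before $t'$.* The formula $\mathrm{On}_q$ remains true. Hence $f_q\ge3+\eta$ throughout, and $|f_q-4|\le\eta$ from time $t+2$ on. The formulas $\mathrm{Fill}_X$ and $\mathrm{Drain}_X$ have the values prescribed by $q$, so (O3) applies.

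Every $\mathrm{Go}$ formula with source other than $q$ is false. Thus a flag $f_p$ with $p\ne q$ falls whenever it lies in $[\eta,2-\eta]$, unless $q\to p$ is an arrow whose guard is not false at that time.

At most one arrow from $q$ has a guard that is ever not false in this period. Indeed, in a branch mode $U$ stays within $1$ of $U(t)$, and the two guards would require $U(t)>8\Delta-2$ and $U(t)<4\Delta+2$. Call this arrow $q\to q'$, if it exists. All flags other than $f_q,f_{q'}$ stay at most $1+\eta$, and they are at most $1-\eta$ after time $t+4\eta$.

It follows that $t'$ can be finite only if this guard is not false at some moment. Conversely, the guard cannot be true for $7$ consecutive time units before $t'$, since $f_{q'}$ would gain at least $(7-4\eta)/2>3+\eta$.

*After $t'$.* As long as $f_q,f_{q'}\ge1+\eta$ and the other flags are below $2-\eta$, every $\mathrm{Go}$ formula with target outside $\{q,q'\}$ is false. The other flags therefore stay at most $1+\eta$. There is no arrow $q'\to q$, so $\mathrm{On}_{q'}$ remains true, and $f_{q'}$ passes $3+\eta$ within $2$ time units.

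The flag $f_q$ stays at least $3+\eta$ until $f_{q'}=3-\eta$. It loses at most $12\eta$ before $f_{q'}=3+\eta$. From then on $\mathrm{On}_q$ is false, and $f_q$ falls to $1+\eta$ within $8$ time units. At that time $t''\le t'+10$ the clocks are in mode $q'$. Each register moves by at most $30$ on $[t',t'']$.

*Waiting modes.* Registers move by at most $1$ before $t'$, which gives (a) and (b). If $t'=\infty$, then $f_q\ge3+\eta$ makes $\mathrm{Live}$ false forever.

*Working modes.* By (O3), the guard is false while the elapsed time is at most $(m-2)/\nu$. It is true from elapsed time $(m+2)/\nu$ until $t'$. Hence

$$m-2\le\nu(t'-t)\le m+10 .$$

The error on arrival is at most $10\lambda+1+30<60$, and no register falls below $\min\{X(t),0\}-41$. This proves (a).

Under the hypothesis of (c), $\mathrm{Live}$ is true from $t+2$ to $t+(m-2)/\nu$. The rest of $[t,t'']$ has length at most $2+12/\nu+10\le26$. ∎

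Suppose the clocks pass through a whole block. Let $r_i$ and $r_i'$ be the values of $R_i$ on arrival at its entry mode and at the next entry mode. By Lemma 3(b), at the first of these times $r_i\ge S-2$ and $|T|,|U|,|V|\le E+2$.

Compare the registers with the ideal execution from $(r_0,\dots,r_k,0,0,0)$. Each ideal effect is $4$-Lipschitz, so an error $e$ becomes at most $4e+60$ after one mode. Within the block, all errors at arrival times are therefore at most $\Delta$. In particular, on arrival at the branch mode,

$$|U-\Lambda\max\{r_j-r_0,0\}|\le\Delta,\qquad |V-\Lambda\max\{r_0-r_j,0\}|\le\Delta,\tag{7}$$

and at the end of the block,

$$|r_i'-\Lambda^2r_i|\le\Delta\quad(i\in I),\qquad |r_i'-\Lambda r_i|\le\Delta\quad(i\notin I).\tag{8}$$

**Lemma 4.** *If the clocks eventually obey the program and $\mathrm{Live}$ is not false at arbitrarily large times, then $\mathcal M$ is not mortal.*

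*Proof.* At a late time when $\mathrm{Live}$ is not false, the clocks are in a working mode and all registers exceed $-2\Delta-1$. Apply Lemma 3 repeatedly. No stall can occur.

The lower bound on the registers drops by at most $60$ per mode. An entry mode is met within every $B$ steps, and leaving it requires that all registers were at least $-E-2$ on arrival. Arrival values thus stay above $-2\Delta-1-60B\ge-3\Delta+60$, so Lemma 3 continues to apply. The clocks pass through infinitely many blocks.

Let $r_i^{(l)}$ be the entry values in the $l$th block. Let $A_i(l,l')\ge\Lambda^{l'-l}$ be the product of the factors $\Lambda$ or $\Lambda^2$ in (8) over blocks $l,\dots,l'-1$. By (8), the limits

$$\bar r_i^{(l)}=\lim_{l'\to\infty}r_i^{(l')}/A_i(l,l')$$

exist, and $|\bar r_i^{(l)}-r_i^{(l)}|\le\Delta/(\Lambda-1)\le\Delta/2$. They are positive and satisfy (8) with no error. In each block define the integers

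$$n_i=\lceil\log_\Lambda(\bar r_i/\bar r_0)\rceil .$$

If the positive arrow is followed, (7) and Lemma 3(b) give $\Lambda(r_j-r_0)\ge7\Delta-2$. Then $r_j-r_0>\Delta$, so $\bar r_j>\bar r_0$ and $n_j\ge1$. In the same way, the zero arrow implies $n_j\le0$. Step 5 changes $n_j$ as the instruction prescribes and leaves the other $n_i$ unchanged.

Only positive $n_i$ are ever decremented, so negative ones are incremented only finitely often. After the last such increment, the numbers $\max\{n_i,0\}$ form an infinite run of $\mathcal M$. ∎

**Lemma 5.** *Suppose the clocks start in the entry mode of an instruction, with $T,U,V$ within $1$ of zero, $R_0$ within $1$ of $4S$, and $R_i$ within $1$ of $4S\lambda^{2n_i-1}$ for integers $n_1,\dots,n_k\ge0$. For as long as they obey the program, they follow the run of $\mathcal M$ from this configuration and stall only at a halt. In each block of a non-halt instruction, $\mathrm{Live}$ fails to be true for at most $26B$ time units. In each completed block it is true for at least $S/2$ time units.*

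*Proof.* The proof of Lemma 3 proceeds forward in time, so it describes the trajectory for as long as the clocks obey. We use induction over blocks, with the hypothesis that $|T|,|U|,|V|\le E-2$ at entry.

Multiply the nominal initial values by the exact factors in (8), and call the results $\hat r_i$. Then $\hat r_i>1.9S$, and $\hat r_i/\hat r_0=\lambda^{2n_i-1}$ for the current counters. Summing the errors in (8) gives

$$|r_i/\hat r_i-1|\le\frac{1+\Delta/2}{1.9S}<\frac1{100}.$$

The entry guard therefore holds with margin $2$. Also, $r_j-r_0>S$ if $n_j\ge1$, and $r_0-r_j>S$ if $n_j=0$. By (7), the correct branch guard holds with margin $2$, so the correct arrow is followed.

After it is last filled, each of $T,U,V$ is drained in a mode at whose start it is positive and is the smallest drained register. It ends that mode within $60$ of zero, and so reaches the next entry within $60B=E-2$ of zero. This completes the induction.

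All ideal values are nonnegative, so all arrival values are at least $-\Delta$. The claims about $\mathrm{Live}$ now follow from Lemma 3(b,c), since $m\ge S$ in the first working mode. ∎

### C. Estimates for the Network

All solutions below lie in $[0,1)^{2N}$. *After the transient* means $t\ge3$ in general, and $t\ge0$ if $x(0)=o(0)$ and $y_H(0)=0$. Lemmas 6–9 concern such times, with $s$ and then $M$ sufficiently large.

**Lemma 6.** *We have $|x_i-o_i|=O(1/M)$, $y_H\le\zeta$, and*

$$\dot y_i=c_i\,y_i(1-y_i)-g_iy_i+\sum_j\omega_{ij}\chi_{ij}(y_j-y_i)+O(1/M).\tag{9}$$

*A node with $y_i\ge\xi+d$ has no active link to the hub. For a plain node:*

*(a) If $y_i\ge\xi+d$, then $\dot\ell_i=c_iy_i+O(1/M)$.*

*(b) If $c_i\le-\zeta$ for all large times, then $y_i\le2\zeta$ for all large times.*

*(c) If $y_i\ge\xi+2d$ at some time, then $\dot\ell_i\ge\zeta\xi/2$ from that time on, for as long as $c_i\ge\zeta$.*

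*Proof.* By (3), $\frac d{dt}(x_i-o_i)=-(M+w_i)(x_i-o_i)+O(1)$. This gives the first bound for $t\ge1$. The terms of order $M$ cancel in $\dot y_i$, and $\alpha_i=\frac12+O(1/M)$, which gives (9).

For the hub, (9) yields $\dot y_H\le-g_H(y_H-\zeta/2)$. Thus $y_H\le\zeta$ for $t\ge2$, and the claim about hub links follows.

For a plain node, drop the index and put $\rho=(1-x)/(1-y)\in(0,1/\alpha]$. When $y\le\xi+d$, we have $\rho=1+O(1/M)$ directly. When $y\ge\xi+d$, (3) gives the exact equations

$$\dot\ell=2\alpha\rho\,co,\qquad \dot\rho=(w+M)(1-\rho)-2co\,\rho(1-\alpha\rho).\tag{10}$$

Hence $\rho=1+O(1/M)$ for all $t\ge3$, which proves (a). If $x(0)=o(0)$ and $y_H(0)=0$, all these bounds hold from the start.

Part (c) follows from (a). For (b), use (a) while $y\ge\xi+d$. On $2\zeta\le y\le\xi+d$, (9) gives $\dot y\le-\zeta y(1-y)+O(1/M)$, which is uniformly negative. ∎

A period is *powered* if $\pi\le\zeta$ throughout it and the integral of $\pi$ over it is at most $\zeta$. A gate is *armed* if

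$$|y_a-a_0|\le2\kappa\qquad\text{and}\qquad Y:=(y_b-b_0)/h\in[-\eta/2,\,1+\eta/2].$$

Let $D$ be the largest number of gates on a path in any circuit, and put $\vartheta=\eta/(6D)$.

**Lemma 7.** *Consider a gate during a powered period in which $|u|\le\kappa$.*

*(a) An armed gate stays armed and has $-\eta\le\sigma\le1+\eta$. If the period is infinite, then either the gate becomes armed or one of its levels stays more than $3d$ below its anchor throughout.*

*(b) Suppose it is armed on $[t-\vartheta,t]$. If $u\ge\mu$ there, its link is inactive at $t$ and $|\sigma(t)|\le\eta$. If $u\le-\mu$ there, its link is active at $t$ and $|\sigma(t)-1|\le\eta$.*

*(c) Suppose it is armed on an interval $\mathcal I$. If its link is inactive throughout, then $\int_{\mathcal I}|\sigma|\le12/(sdh)$. If its link is active throughout, then*

$$\int_{\mathcal I}|\sigma-1|\le\frac{12}{sdh}+\frac4{dh}\int_{\mathcal I}|u-u^*| .$$

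*Proof.* (a) Take $sh\ge2$. Whenever the level in question is at most $4d$ below its anchor, (6) and (9) give

$$\dot y_a=sy_a\big[a_0-y_a+u(1-y_a)\big]+e_a,\qquad \dot y_b=sy_b(b_0-y_b)+e_b,\tag{11}$$

where $|e_a|,|e_b|\le3sh/\xi+2\le4sh/\xi=sd^2\mu$.

In this range each level is at least $d$. At distance $2\kappa$ or more from its anchor, it moves toward the anchor at speed at least $s(d\kappa-d^2\mu)>0$. So a level that is ever at most $3d$ below its anchor enters the closed $2\kappa$-neighborhood of the anchor and stays there.

When both levels are in these neighborhoods, the ratio $b_1(y_a-y_b)/\big(y_b(a_1-b_1)\big)$ is within $\eta/8$ of one, because $\kappa\le10^{-5}\min\{\xi,d\}$. By (6) and (9),

$$\dot Y=sy_b(\chi_{ba}-Y+e),\qquad |e|\le\frac\eta8+\frac{1}{2sdh}\le\frac\eta4\tag{12}$$

for large $s$. Since $\sigma=Y+O(1/M)$, part (a) follows.

(b) In an armed gate, $y_a\ge4d$ and $1-y_a\ge4d$. If $u\ge\mu$, then (11) gives $\dot y_a\ge7sd^2\mu$ whenever $y_a\le a_0+2d\mu$. For large $s$, after time $\vartheta/2$ we therefore have $y_a\ge a_0+2d\mu$. Then $y_a-y_b\ge\xi+d\mu$, and the link is inactive.

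If $u\le-\mu$, the same argument gives $0<y_a-y_b\le\xi-d\mu$, and the link is active. In either case, during the remaining time $\vartheta/2$, (12) brings $Y$ within $\eta/2$ of $\chi_{ba}$.

(c) Let $\tilde x_i,\tilde o_i$ be the deviations from the appropriate exact equilibrium $(x^*,o^*)$ given by (5). Use only $i=b$ if the link is inactive, and both nodes if it is active. With $j$ denoting the other node, (3) gives

$$
\begin{aligned}
\dot{\tilde x}_i&=-(M+2c_i^*o_i)\tilde x_i+\big(M+2c_i^*(1-x_i^*)\big)\tilde o_i+2(c_i-c_i^*)(1-x_i)o_i,\\
\dot{\tilde o}_i&=(w_i-2g_i)\tilde x_i-w_i\tilde o_i+2\omega_{ab}\chi_{ij}(\tilde o_j-\tilde o_i).
\end{aligned}
$$

Define

$$\Phi=\sum_i\big(|\tilde x_i|+\psi_i|\tilde o_i|\big),\qquad \psi_i=\frac{M+2c_i^*(1-x_i^*)+sd}{w_i}=1+O(1/M).$$

In the resulting upper bound on $\dot\Phi$, the coefficient of $|\tilde o_i|$ is $-sd+O(1/M)$. The coefficient of $|\tilde x_i|$ is

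$$-2c_i^*o_i+sd+2\big[c_i^*(1-x_i^*)-g_i\big]+O(1/M).$$

This is at most $-sd$, because $c_i^*\ge s/2$, $o_i\ge4d$, and the bracket is at most $sh+O(1/M)$ by (6). Thus, almost everywhere,

$$\dot\Phi\le-\tfrac12sd\,\Phi+4\pi+2s|u-u^*|,$$

where the last term is absent if the link is inactive. Integrate, using $\Phi\le5$, $\int\pi\le\zeta$, and $|\tilde x_b|\le\Phi$. ∎

**Lemma 8.** *There are computable constants $\nu\in[0.9,1.1]$ and $\lambda\in[1.9,2.1]$, depending only on the network, with the following property. In a powered period with all gates armed, (O1) holds throughout. After the first $\eta/6$ time units, the clocks obey the program, and each circuit output is within $\eta$ of $1$ or $0$ when its formula is true or false, respectively.*

*Proof.* The clock drives lie in $[-1-4\eta,2+3\eta]$. So (10) and Lemma 6(a) give (O1).

All thresholds are at least $-2\Delta$. By (O1), an inequality that is true or false at $t$ keeps a margin of $\eta/2$ throughout $[t-\eta/6,t]$. Its comparator has $|u|\ge\mu$ there, with the correct sign.

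A NOR gate has $u\le-\mu$ if both its inputs are within $\eta$ of $0$. It has $u\ge\mu$ if one is within $\eta$ of $1$, whatever the other input in $[-\eta,1+\eta]$. By Lemma 7(b) and induction on depth, every gate with a determined truth value has the correct output and link state at $t$. Lemma 6(a) then gives (O2).

For (O3), suppose a formula has a constant determined value $\bar\sigma\in\{0,1\}$ on an interval. If $\bar\sigma=0$, the link of its last gate is inactive throughout. If $\bar\sigma=1$, that link is active, the links of the gates feeding it are inactive, and $|u-u^*|\le(|\sigma'|+|\sigma''|)/2$. In both cases Lemma 7(c) gives

$$\int|\sigma-\bar\sigma|\le\frac{12}{sdh}\Big(1+\frac4{dh}\Big)\le\eta$$

for large $s$. Consequently, on an interval as in (O3), the drive of the register satisfies $|c-\bar c|\le4\eta$ and $\int|c-\bar c|\le4\eta$, where $\bar c$ is $2$, $-1$, or $0$.

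If $\bar c\ne0$, the reading is monotone with speed at least $\frac12$. Since $1-y\le\zeta$, this gives $\int(1-y)\le2\zeta$. Using $1-o\le3(1-y)$, in all three cases we obtain

$$\int|co-\bar c|\le\int|c-\bar c|+|\bar c|\int(1-o)\le16\eta .$$

Let $\rho^*=1+O(1/M)$ be the root near $1$ of $(w+M)(1-\rho)=2\bar c\rho(1-\alpha\rho)$. On $[0,1/\alpha]$, the function $\rho(1-\alpha\rho)$ is $1$-Lipschitz and at most $1$. So (10) gives

$$\frac d{dt}|\rho-\rho^*|\le-M|\rho-\rho^*|+2|co-\bar c|,$$

and hence $\int|\rho-\rho^*|=O(1/M)$. It follows that

$$\int|\dot\ell-2\alpha\rho^*\bar c|\le2\int|co-\bar c|+4\int|\rho-\rho^*|\le32\eta+O(1/M)\le1 .$$

Every gate output equals $(1-b_0)/h$ at $x=1_N$, so all registers have the same $w$. The speed $2\alpha\rho^*\bar c=\bar c+O(1/M)$ is therefore the same algebraic number for all of them, and it is exactly zero when $\bar c=0$. Define $-\nu$ and $\lambda\nu$ to be its values at $\bar c=-1$ and $\bar c=2$. ∎

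**Lemma 9.** *If a solution does not converge to the flop, then $y_W>\xi/2$ at all times after the transient, and $c_W>-\frac12$ at arbitrarily large times.*

*Proof.* If the second conclusion fails, so does the first, by Lemma 6(b). Suppose then that $y_W\le\xi/2$ at some time.

On $2\zeta\le y_W\le3\xi/4$ the link to the hub is active, and (9) gives

$$\dot y_W\le c_W(1_N)-\omega_{HW}\zeta+O(1/M)\le-\tfrac12 .$$

So $y_W\le2\zeta$, and hence $c_P\le-\zeta$, for all large times. By Lemma 6(b), eventually $y_P\le2\zeta$. By (4), all drives are then at most $-\zeta$ forever. Lemma 2 shows that the solution converges to the flop. ∎

### D. Proofs of the Main Results

*Proof of Proposition 1.* (i) Lyapunov stability follows from Theorem 1. Suppose some solution in $[0,1)^{2N}$ does not converge to the flop. We show that $\mathcal M$ is not mortal.

By Lemma 9, $c_P\ge\zeta$ after the transient. If $y_P$ stayed below $\xi+2d$, then (4) would give $c_W\le-1$ forever, contrary to Lemma 9. By Lemma 6(c), $\pi$ therefore tends to zero exponentially, so some infinite period is powered.

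Consider the gates in order of depth. A comparator always has $|u|\le\kappa$, and so does a NOR gate once the gates feeding it are armed. Suppose that a level of the gate then stays more than $3d$ below its anchor. Its witness has drive at most $-\zeta$. By Lemma 6(b) and (4), eventually $c_W\le-1$ forever, which is again impossible. By Lemma 7(a), all gates become armed.

By Lemma 8 the clocks eventually obey the program, and $c_W\le-1+2\eta$ whenever $\mathrm{Live}$ is false. By Lemma 9, $\mathrm{Live}$ is not false at arbitrarily large times. Lemma 4 shows that $\mathcal M$ is not mortal.

(ii) Choose a rational state with $x(0)=o(0)$ as follows.

- The hub is at $0$, and the gate nodes are at their anchors.
- The flag of the entry mode of the given instruction is within $\frac12$ of $4$. The other flags are within $\frac12$ of $0$.
- The registers are within $\frac12$ of the nominal values in Lemma 5, and $\ell_W\ge100B$.
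- The node $P$ and the witnesses are so close to $1$ that $K\big(1-y_P+\sum_v(1-y_v)\big)\le\zeta^2\xi/6$.

Take any solution from this state, and consider the initial period in which $y_W>\xi/2$. There $c_P\ge\zeta$. Lemma 6(c) and the bound $1-x_P\le3(1-y_P)$ show that the period is powered. By Lemma 7(a), applied in order of depth, all gates stay armed.

Every witness then has drive at least $\zeta$, so $K\sum_v(1-x_v)\le\zeta$. By Lemma 8, the clocks move by at most $\eta/2$ before time $\eta/6$ and obey the program afterwards. Lemma 5 applies from that time.

Suppose $\mathcal M$ does not halt from the configuration. While $\ell_W\ge0$, Lemma 6(a) gives $\dot\ell_W\ge-2$. After time $\eta/6$ it also gives $\dot\ell_W\ge\frac12$ whenever $\mathrm{Live}$ is true. The total decrease of $\ell_W$ within a block is thus at most $52B$, and its total increase in a completed block is at least $S/4>52B$. So $\ell_W$ never reaches $0$, and the solution does not converge to the flop.

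Suppose instead that $\mathcal M$ halts but the solution does not converge to the flop. By Lemma 9, $y_W>\xi/2$ for all $t\ge0$. The clocks therefore reach the halt and stall. Then $\mathrm{Live}$ is false and $c_W\le-1+2\eta$ forever, contradicting Lemma 9. ∎

*Proof of Theorem 3.* Apply Proposition 1(ii) to the machine in Lemma 1(b). ∎

*Proof of Theorem 2.* By Proposition 1, the flop of the constructed system is globally stable exactly when $\mathcal M$ is mortal. Lemma 1(a) gives $\Pi^0_2$-hardness.

For membership, take any rational system satisfying Assumption 1 and $\beta_{ii}<\delta_i$. Compute a rational $\tau\in(0,1)$ with $\Omega_i(\tau)<\delta_i$ for all $i$, and put $Q=[0,\tau)^{2N}$. By Lemma 2, the flop is globally stable exactly when every solution from $[0,1)^{2N}$ enters $Q$.

Write (1) as $\dot z=F(z,\chi)$, where $F$ is affine in $\chi$. Compute an integer $\Theta$ bounding both $\|F\|$ and its Lipschitz constant in $z$ on the unit cube. An *$n$-path* is a sequence $z^0,\dots,z^{n^2}\in[0,1]^{2N}$ such that

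$$\|n(z^{l+1}-z^l)-F(z^l,\chi^l)\|\le\Theta^2/n$$

for some $\chi^l_{ij}\in[0,1]$ that equal $1$ if $|o_i^l-o_j^l|<\xi-2\Theta/n$ and $0$ if $|o_i^l-o_j^l|>\xi+2\Theta/n$.

Let $\mathsf S(m,n)$ state that every $n$-path starting in $[0,1-1/m]^{2N}$ has a point in $Q$. This is decidable by Lemma 1(c). We claim that global stability is equivalent to $\forall m\,\exists n\,\mathsf S(m,n)$.

Sampling a solution at times $l/n$, and averaging $\chi$ over each step, gives an $n$-path. So if $\mathsf S(m,n)$ holds, every solution from $[0,1-1/m]^{2N}$ enters $Q$.

Conversely, suppose that for some $m$ and every $n$ there is an $n$-path from this box that avoids $Q$. The linear interpolations with time step $1/n$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly, and the step functions $\chi^l$ converge weak-$*$ on bounded intervals.

Since $F$ is affine in $\chi$, the limits satisfy (1). Wherever the limit has $|o_i-o_j|\ne\xi$, uniform convergence forces the correct value of $\chi_{ij}$ almost everywhere. The limit is thus a solution from $[0,1-1/m]^{2N}$. It avoids $Q$, because $Q$ is relatively open in the unit cube. Hence the flop is not globally stable. ∎
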